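# Many-Hole Inequalities for the Permanent and a Local van der Waerden Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the permanent of a suitably scaled matrix can grow when rows and columns are deleted. Every positive matrix has a row-stochastic scaling in which deleting any $k$ rows and $k$ columns multiplies the permanent by at most $(k+1)^k/k!$. This constant is optimal for every $k$. The scaling is an explicit function of $n$ of the $n^2$ ideal hole weights used in simulated annealing for the permanent. The case $k=1$ is an inequality of Bezáková, Štefankovič, Vazirani and Vigoda, and the case $k=n$ gives a very short proof of van der Waerden's bound. We also prove a local form of Schrijver's bound, and a version of the disproved Holens–Đoković conjecture for this scaling and for transitive graphs.

## 1 Introduction

Markov chain algorithms for the permanent work with matchings that have holes (unmatched vertices). Let $|V_1|=|V_2|=n$, and give every pair $(x,y)\in V_1\times V_2$ an activity $\lambda(x,y)>0$. The activity of a matching is the product over its edges, and the activity of a set of matchings is the sum over its members. Thus $\lambda(\mathcal P)=\operatorname{per}(\lambda)$, where $\mathcal P$ is the set of perfect matchings. For $S\subseteq V_1$ and $T\subseteq V_2$ of equal size, let $\mathcal N(S,T)$ be the set of matchings whose holes are exactly $S\cup T$. We study the *hole ratios*

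$$h(S,T)=\frac{\lambda(\mathcal N(S,T))}{\lambda(\mathcal P)}.$$

The reciprocals of the $n^2$ two-hole ratios $h(x,y)$ are the ideal weights of Jerrum, Sinclair and Vigoda [15]. Bezáková, Štefankovič, Vazirani and Vigoda [2] improved the analysis of that algorithm with inequalities such as

$$h(x,v)\sum_y\lambda(x,y)h(u,y)\le 2\,h(u,v). \tag{1}$$

This is part 2 of their Lemma 10, with the sides exchanged. The factor 2 comes from one extra bit in an injection. We ask what (1) becomes when there are arbitrarily many holes. It turns out that the 2 is $2^2/2!$, and that (1) is the first of a sequence of sharp inequalities whose last member implies the van der Waerden bound.

The answer is best stated in terms of scaling. Replacing $\lambda(x,y)$ by $r_x\lambda(x,y)c_y$ leaves the distribution on perfect matchings unchanged. It divides $h(S,T)$ by $r^Sc^T$, where $r^S=\prod_{x\in S}r_x$. Call the activities *balanced at* $u\in V_1$ if every row sums to 1 and $h(u,y)=1$ for all $y$. Any positive activities become balanced at $u$ under the scaling

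$$c_y=h(u,y),\qquad r_x=\Big(\sum_y\lambda(x,y)c_y\Big)^{-1}, \tag{2}$$

since expanding the permanent along row $u$ gives $r_u=1$. Our main result is the following.

**Theorem 1.** *Let $k\ge1$.*

1. *If the activities are balanced at $u$, then for all $S,T$ of size $k$,*
$$h(S,T)\le\frac{(k+1)^k}{k!}<e^k .$$
*If $u\in S$, then $h(S,T)\le k^k/k!$.*

2. *For every $\epsilon>0$ there are $n$ and positive activities such that every scaling with total edge activity at most $n$ has $h(S,T)>(k+1)^k/k!-\epsilon$ for some $S,T$ of size $k$.*

So one scaling attains the best possible constant for all $k$ at once. Undoing the scaling gives the many-hole form of (1):

$$h(S,T)\prod_{x\in S}\Big(\sum_y\lambda(x,y)h(u,y)\Big)\le\frac{(k+1)^k}{k!}\prod_{v\in T}h(u,v).$$

By continuity, this holds for every non-negative matrix with positive permanent.

The theorem of Egorychev [8] and Falikman [9] bounds the single ratio $h(V_1,V_2)=1/\operatorname{per}(\lambda)$ by $n^n/n!$ in the doubly stochastic scaling. That scaling admits no local theorem. Wanless [24] showed that its two-hole ratios are not bounded by any polynomial in $n$.

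The closest earlier many-hole inequality is due to Laddha and Pittu [18]. They bound $h(S,T)$ by the permanent of the matrix $(h(x,y))_{x\in S,y\in T}$, which together with (1) gives $2^kk!$ in place of our constant. Scalings that bound the two-hole and four-hole ratios appear in the recent algorithm for general graphs [21], as presented in [19]. The deterministic algorithms of [7, 17] reweight a matrix so that the sum over all matchings approximates the permanent on the exponential scale.

Like Gurvits's proof of the van der Waerden bound [11], our argument differentiates a hyperbolic polynomial repeatedly. We do not use capacity. Instead we differentiate down to a linear form and then integrate back from the boundary of the hyperbolicity cone. To our knowledge this argument is new even for $k=n$.

Section 2 presents the underlying inequality, illustrated on doubly stochastic matrices. We prove Theorem 1 in Section 3. In Section 4 we bound the total activity of the matchings of each size, and in Section 5 we improve the constants for sparse matrices. Section 6 shows that transitive graphs need no scaling.

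## 2 An Inequality for Hyperbolic Polynomials

We first recall the facts that we need. We then state the inequality, apply it to the van der Waerden bound, and prove it.

### 2.1 Preliminaries

A real homogeneous polynomial $f$ of degree $d\ge1$ on $\mathbb R^n$ is *hyperbolic* in direction $b$ if $f(b)>0$ and $t\mapsto f(z+tb)$ has only real roots for every $z\in\mathbb R^n$. Its *cone* $C(f)$ is the connected component of $\{f\ne0\}$ containing $b$. Hence $f$ is positive on $C(f)$ and zero on its boundary. We write $D_a$ for the derivative in direction $a$.

**Theorem 2** (Gårding [10]). *Let $f$ be hyperbolic of degree $d$ and let $a\in C(f)$. Then $C(f)$ is an open convex cone, and $f$ is hyperbolic in direction $a$. If $d\ge2$, then $D_af$ is hyperbolic in direction $a$, and $C(f)\subseteq C(D_af)$.*

The basic example is $z_1\cdots z_n$, whose cone is the positive orthant.

### 2.2 General Inequality

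An upper bound on $D_af$ gives an upper bound on $f$ by integration, provided that we start at a zero of $f$. The boundary of $C(f)$ supplies such a starting point. Since the cones grow under differentiation, this step can be repeated.

**Lemma 3.** *Let $f$ be hyperbolic of degree $d$, let $a_1,\dots,a_{d-1}\in C(f)$, and let $\ell$ be the linear form $D_{a_1}\cdots D_{a_{d-1}}f$. Then $\ell>0$ on $C(f)$, and*

$$d!\,f(z)\prod_{i=1}^{d-1}\ell(a_i)\le\ell(z)^d\qquad\text{for all }z\in C(f).$$

The proof is in Section 2.4. When the $a_i$ are all equal, the lemma is a case of Gårding's inequality [10]. The Bézout inequalities of Soprunov and Zvavitch [23] are geometric relatives with a single reference body. For $d=3$, Chen, Gan, Liu, Wang and Wu [4] prove the same inequality for mixed volumes in $\mathbb R^3$, and show that it does not hold for all Lorentzian cubics.

### 2.3 Applying the Inequality to Doubly Stochastic Matrices

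Let $A$ be a positive doubly stochastic matrix with rows $a_1,\dots,a_n$, and take $f=z_1\cdots z_n$. Then $\ell(z)=\sum_jP_jz_j$, where $P_j$ is the permanent of $A$ without row $n$ and column $j$. In particular $\ell(a_n)=\operatorname{per}(A)$. Apply Lemma 3 at $z_j=1/P_j$ and multiply by $\ell(a_n)$. This gives

$$\operatorname{per}(A)\ \ge\ \frac{n!}{n^n}\cdot\frac{\prod_i\sum_ja_{ij}P_j}{\prod_jP_j}\ \ge\ \frac{n!}{n^n}\cdot\frac{\prod_i\prod_jP_j^{a_{ij}}}{\prod_jP_j}\ =\ \frac{n!}{n^n},$$

where the second step is the inequality of arithmetic and geometric means (AM–GM). Matrices with zero entries follow by continuity.

### 2.4 Proof of Lemma 3

Theorem 2 gives $C(f)\subseteq C(\ell)=\{\ell>0\}$. We prove the inequality by induction on $d$. For $d=1$ it reads $f=\ell$.

Let $d\ge2$, $a=a_1$, and $K=(d-1)!\prod_{i\ge2}\ell(a_i)$. The induction hypothesis applies to $D_af$ and $a_2,\dots,a_{d-1}$, with the same form $\ell$. Hence $K\,D_af\le\ell^{d-1}$ on $C(D_af)$, and therefore on $C(f)$.

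Fix $z\in C(f)$. Since $\ell>0$ on $C(f)$, the ray $z-ta$, $t\ge0$, first leaves $C(f)$ at some time $\tau\le\ell(z)/\ell(a)$. At that point $f$ vanishes. Therefore

$$Kf(z)=\int_0^\tau K\,D_af(z-ta)\,dt\le\int_0^{\ell(z)/\ell(a)}\big(\ell(z)-t\ell(a)\big)^{d-1}dt=\frac{\ell(z)^d}{d\,\ell(a)}.\qquad\square$$

## 3 Bounding Hole Ratios: Proof of Theorem 1

### 3.1 Hole Polynomials

Let $a_x=(\lambda(x,y))_{y\in V_2}$ denote row $x$. For $S\subseteq V_1$, define the *hole polynomial*

$$f_S(z)=\sum_{T\subseteq V_2:\ |T|=|S|}h(S,T)\,z^T .$$

Then $f_{V_1}=\prod_yz_y/\lambda(\mathcal P)$. Classifying matchings by the partner of $x$ gives

$$f_{S\setminus\{x\}}=D_{a_x}f_S\qquad\text{for }x\in S. \tag{3}$$

By Theorem 2, every $f_S$ with $S\ne\emptyset$ is hyperbolic, and its cone contains the positive orthant.

From now on $\ell(z)=\sum_yz_y$. The activities are balanced at $u$ exactly when $f_{\{u\}}=\ell$ and $\ell(a_x)=1$ for all $x$. In this case we can bound the whole polynomial $f_S$.

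**Theorem 4.** *Suppose that the activities are balanced at $u$, and let $|S|=k\ge1$. For every $z\ge0$,*

$$f_S(z)\le\frac{\ell(z)^k}{k!}\quad\text{if }u\in S,\qquad\qquad f_S(z)\le\Big(1+\frac1k\Big)^k\frac{\ell(z)^k}{k!}\quad\text{if }u\notin S.$$

*The first bound also holds throughout $C(f_S)$.*

*Proof.* If $u\in S$, apply Lemma 3 to $f_S$ and the rows $a_x$, $x\in S\setminus\{u\}$. By (3), the resulting linear form is $f_{\{u\}}=\ell$. This gives the first bound on $C(f_S)$, and by continuity for all $z\ge0$.

If $u\notin S$, let $S'=S\cup\{u\}$, and assume $z\neq0$. The polynomial $t\mapsto f_{S'}(z+ta_u)$ has non-negative coefficients, and its linear coefficient is $f_S(z)$. Hence for $t>0$,

$$t\,f_S(z)\le f_{S'}(z+ta_u)\le\frac{(\ell(z)+t)^{k+1}}{(k+1)!}. \tag{4}$$

Taking $t=\ell(z)/k$ gives the second bound. $\square$

Let $1_T$ be the indicator vector of $T$. Then $f_S(1_T)=h(S,T)$ and $\ell(1_T)=k$. Also $(k+1)^k/k!=\prod_{i\le k}(1+1/i)^i<e^k$. This proves part 1 of Theorem 1.

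### 3.2 Optimality of the Constants

For part 2 we arrange $m\ge2$ complete bipartite graphs in a cycle and join them by weak links. Let both $V_1$ and $V_2$ be copies of $\mathbb Z_m\times[k]$, with blocks $S_b$ and $T_b$ equal to $\{b\}\times[k]$. Fix $0<t<1$. Row $(b,i)$ has activity 1 to every column in $T_b$, activity $t$ to column $(b+1,i)$, and activity 0 elsewhere.

A perfect matching uses the same number $j$ of links from each block to the next. Therefore

$$\lambda(\mathcal P)=\sum_{j=0}^k\Big(\binom kjt^j(k-j)!\Big)^m=(k!)^m\sum_{j=0}^k\Big(\frac{t^j}{j!}\Big)^m .$$

Once a block is deleted no link can be used, so $\lambda(\mathcal N(S_b,T_b))=(k!)^{m-1}$. Divide all activities by $k+t$. The matrix becomes doubly stochastic, and for every $b$,

$$h(S_b,T_b)=\frac{(k+t)^k}{k!}\Big/\sum_{j=0}^k\Big(\frac{t^j}{j!}\Big)^m .$$

For $t$ close to 1 and then $m$ large, this exceeds $(k+1)^k/k!-\epsilon$. The same remains true after we mix in a small amount of the uniform matrix, which makes $\lambda$ positive and keeps it doubly stochastic.

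Now consider any scaling with total edge activity at most $n=mk$. By AM–GM,

$$1\ge\frac1n\sum_{x,y}r_x\lambda(x,y)c_y\ge\big(r^{V_1}c^{V_2}\big)^{1/n}.$$

Hence $r^{S_b}c^{T_b}\le1$ for some $b$, and the scaling does not decrease $h(S_b,T_b)$ for this block. This completes the proof of Theorem 1. $\square$

## 4 Near-Perfect Matchings

Let $\mathcal N_{2k}$ be the set of matchings with exactly $2k$ holes. For the uniform activities $1/n$ we have $\lambda(\mathcal N_{2k})/\lambda(\mathcal P)=\binom nk n^k/k!$. The Holens–Đoković conjecture would imply that this is the maximum over all doubly stochastic matrices. Wanless [24] showed that this fails already for $k=1$. For balanced activities the statement is true for $k=1$, and true within a factor $e$ for all $k$.

**Theorem 5.** *If the activities are balanced at $u$, then*

$$\lambda(\mathcal N_2)\le n^2\lambda(\mathcal P),\qquad\qquad\lambda(\mathcal N_{2k})\le e\binom nk\frac{n^k}{k!}\,\lambda(\mathcal P)\quad\text{for }1\le k\le n.$$

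For the first bound, define $B(v,y)=\sum_x\lambda(x,y)h(x,v)$ for $v,y\in V_2$. For balanced activities, part 2 of Lemma 10 in [2] says that $B(v,y)\le2$. We need the following strengthening. It is an instance of a known property of Lorentzian matrices (see [13] and [4, Lemma 3.3]), and we include a proof.

**Lemma 6.** *If the activities are balanced at $u$, then $B(v,y)+B(y,v)\le2$ for all $v,y\in V_2$.*

*Proof.* Expanding along column $v$ gives $B(v,v)=1$, so let $v\ne y$. Let $Q(\alpha,\beta)$ be the permanent with columns $v,y$ replaced by $\alpha,\beta$, divided by $\lambda(\mathcal P)$. This is a symmetric bilinear form. Moreover $Q(\alpha,\alpha)/2$ is a hole polynomial of the transposed matrix, so it is hyperbolic in every positive direction.

Let $b_v,b_y$ be the original columns, let $\delta=b_v-b_y$, and let $e_u$ be the unit vector at $u$. Then $Q(\delta,\delta)=B(y,v)+B(v,y)-2$. By balance, $Q(e_u,b_v)=Q(e_u,b_y)=1$, so $Q(e_u,\delta)=0$.

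For $\epsilon>0$, the vector $\alpha=e_u+\epsilon b_v$ is positive and $Q(\alpha,\alpha)\ge2\epsilon$. The quadratic $t\mapsto Q(\delta+t\alpha,\delta+t\alpha)$ has real roots. Hence

$$Q(\delta,\delta)\le\frac{Q(\alpha,\delta)^2}{Q(\alpha,\alpha)}\le\frac{\epsilon\,Q(b_v,\delta)^2}{2}.$$

Let $\epsilon\to0$. $\square$

*Proof of Theorem 5.* The rows sum to 1, so Lemma 6 gives $\sum_{x,v}h(x,v)=\sum_{v,y}B(v,y)\le n^2$. For the second bound, apply Theorem 4 at the all-ones vector and sum over $S$. $\square$

The authors of [2] ask whether relations among the ideal weights reduce what has to be learned. Theorem 5 shows that $n$ of the weights suffice for sampling. Suppose that we know the $h(u,y)$, $y\in V_2$, within a factor 2. Using these estimates in (2) changes each $r_x$ and $c_y$ by at most a factor 2, and the rows still sum to 1. Multiply the resulting activities by $4n^2$. Then $\lambda(\mathcal N_{2k})\le e\lambda(\mathcal P)/(k!)^2$, so perfect matchings carry more than one fifth of the activity of all matchings. Every edge activity is at most $4n^2$, so the Jerrum–Sinclair sampler for weighted matchings [14] runs in polynomial time. We do not claim a running time better than the $\widetilde O(n^3)$ of [5].

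## 5 Sparse Matrices

Schrijver [22] improved the van der Waerden bound for sparse matrices, and Gurvits [12] deduced from his inequality that the permanent is at least its Bethe approximation. These results also have a local form. For a probability vector $a$, let

$$\phi(a)=\max_p\prod_y\Big(\frac{a_y}{p_y}\Big)^{p_y}(1-p_y)^{1-p_y},$$

where $p$ ranges over probability vectors and factors with exponent 0 equal 1. By AM–GM, $\phi(a)\le1$.

**Theorem 7.** *If the activities are balanced at $u$, then for all $S,T$ of equal size,*

$$h(S,T)\le\prod_{x\in S\setminus\{u\}}\frac1{\phi(a_x)} .$$

To recover the Bethe bound, take $S=V_1$ and use the rows of a doubly stochastic matrix as the vectors $p$. The scaling factors then cancel.

The proof replaces integration by one step backwards inside the cone, as in the barrier method of Marcus, Spielman and Srivastava [20]. The next lemma controls this step. It is close to the inequalities of Anari and Oveis Gharan [1] for stable polynomials.

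We use the Rayleigh inequality [3, Theorem 5.6]: if a homogeneous multilinear polynomial $f$ is hyperbolic in every positive direction, then $f\,\partial_i\partial_jf\le\partial_if\,\partial_jf$ on $\mathbb R^n$ for all $i,j$. Thus on $C(f)$ each $\partial_j\log f$ is non-increasing in every coordinate.

**Lemma 8.** *Let $f$ be multilinear and hyperbolic, with $C(f)$ containing the positive orthant. Let $z\in C(f)$ satisfy $\gamma_j:=\partial_jf(z)/f(z)>0$ for all $j$. Let $q$ be a positive vector with $s:=\sum_jq_j<1$, and put $z'_j=z_j-q_j/\gamma_j$. Then $z'\in C(f)$, and*

$$\prod_j\Big(\frac{\partial_jf(z')}{\partial_jf(z)}\Big)^{q_j}\ge\prod_j(1-q_j)^{1-q_j}.$$

*Proof.* Rescale $f$ and the variables so that $f(z)=1$ and all $\gamma_j=1$. Since $z,q\in C(f)$, the roots of $t\mapsto f(z+tq)$ are real and negative. So $f(z+tq)=\prod_i(1+\mu_it)$ with $\mu_i>0$ and $\sum_i\mu_i=s<1$. There is no root in $[-1,0]$. Hence $z'=z-q$ lies in $C(f)$, and $0<f(z')\le1$.

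Let $F(v)=f(z'+v)$. Its coefficients are limits of iterated derivatives of $f$ at $z'$ in positive directions, so they are non-negative by Theorem 2. Therefore $\log F$ is convex in the variables $\log v_j$. Its tangent plane at $v=q$ gives $F(v)\ge\prod_j(v_j/q_j)^{q_j}$ for positive $v$.

Let $b_j=\partial_jf(z')/f(z')$. The Rayleigh inequality gives $b_j\ge\gamma_j=1$. Raising the coordinates one at a time, it also gives $F(v)\le f(z')\prod_j(1+b_jv_j)$.

Compare the two bounds on $F$ at $v_j=q_j/(b_j(1-q_j))$. We obtain

$$f(z')\prod_jb_j^{q_j}\ge\prod_j(1-q_j)^{1-q_j}.$$

The lemma follows, because $\prod_j\partial_jf(z')^{q_j}=f(z')^s\prod_jb_j^{q_j}$ and $f(z')^s\ge f(z')$. $\square$

*Proof of Theorem 7.* For $R\subseteq V_1$ containing $u$, let

$$\Phi(R)=\sup_{z\in C(f_R)}f_R(z)\,e^{|R|-\ell(z)} .$$

This is finite by Theorem 4, since $\ell>0$ on $C(f_R)$. Also $\Phi(\{u\})=1$.

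We have $h(S,T)\le\Phi(S\cup\{u\})$. If $u\in S$, this follows by letting $z\to1_T$. Otherwise take $z=1_T+a_u$ and use the first inequality in (4) with $t=1$. It therefore suffices to prove

$$\Phi(R\setminus\{x\})\ge\phi(a_x)\,\Phi(R)\qquad\text{for }x\in R\setminus\{u\}. \tag{5}$$

Write $f=f_R$ and $a=a_x$. The function $\psi=\log f-\ell$ is bounded above on $C(f)$ and tends to $-\infty$ at every boundary point. So for $0<\epsilon<1$, the function $\psi(z)-\epsilon\sqrt{1+\|z\|^2}$ attains its maximum at some $z=z_\epsilon\in C(f)$. At this point $|\gamma_y-1|\le\epsilon$ for all $y$, and $\psi(z_\epsilon)\to\sup\psi$ as $\epsilon\to0$.

Fix a positive probability vector $p$ and $0<s<1$. Apply Lemma 8 with $q=sp$. Together with AM–GM it gives

$$D_af(z')\ge\prod_y\Big(\frac{a_y\,\partial_yf(z')}{p_y}\Big)^{p_y}\ge f(z)\prod_y\Big(\frac{a_y\gamma_y}{p_y}\Big)^{p_y}(1-sp_y)^{(1-sp_y)/s}.$$

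Since $z'\in C(f)\subseteq C(D_af)$, we also have

$$\Phi(R\setminus\{x\})\ge D_af(z')\,e^{|R|-1-\ell(z')},\qquad\text{where }\ \ell(z')=\ell(z)-s\sum_y\frac{p_y}{\gamma_y}.$$

Combine the two displays, let $\epsilon\to0$ and then $s\to1$, and take the supremum over $p$. This proves (5). $\square$

## 6 Transitive Graphs

When a graph has enough symmetry, the scaling can be averaged away. In the next statement, $\mathcal P$ and $\mathcal N$ refer to matchings of $G$.

**Corollary 9.** *Let $G=(V_1,V_2,E)$ be a $d$-regular bipartite graph with $d\ge2$. Suppose that its group $\Gamma$ of side-preserving automorphisms is transitive on $V_2$. Then for all $S,T$ of size $k\ge1$,*

$$\frac{|\mathcal N(S,T)|}{|\mathcal P|}\le\frac1{d^k}\min\Big\{\frac{(k+1)^k}{k!},\ \Big(\frac d{d-1}\Big)^{(d-1)k}\Big\}.$$

*Moreover,*

$$\frac{|\mathcal N_2|}{|\mathcal P|}\le\frac{n^2}d,\qquad\qquad\frac{|\mathcal N_{2k}|}{|\mathcal P|}\le e\binom nk\frac{(n/d)^k}{k!}.$$

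In particular, a uniformly random perfect matching of $G$ contains any $k$ given edges with probability at most $(e/d)^k$.

Kenyon, Randall and Sinclair [16] proved $|\mathcal N_2|/|\mathcal P|\le n^2$ for bipartite periodic lattices, and the estimates of Csikvári [6] give $O(n^2/d)$ for vertex-transitive bipartite graphs. Our bound $n^2/d$ is attained both by $K_{n,n}$ and by the cycle.

*Proof.* Give activity $1+\epsilon$ to edges and $\epsilon$ to non-edges, and divide by $d+\epsilon n$. The resulting $\lambda$ is positive, doubly stochastic and $\Gamma$-invariant. Let $r,c$ be as in (2), and let $\hat h$ denote the hole ratios after scaling. Put

$$\kappa(S,T)=c^T\prod_{x\in S}\prod_yc_y^{-\lambda(x,y)} .$$

The exponents in this expression sum to zero. By transitivity, the geometric mean of $\kappa(\sigma S,\sigma T)$ over $\sigma\in\Gamma$ is therefore 1.

AM–GM gives $r_x\le\prod_yc_y^{-\lambda(x,y)}$, so $h\le\kappa\hat h$. Since $h$ is $\Gamma$-invariant,

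$$h(S,T)\le\prod_{\sigma\in\Gamma}\hat h(\sigma S,\sigma T)^{1/|\Gamma|}\le\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\hat h(\sigma S,\sigma T).$$

Hence the bound $(k+1)^k/k!$ of Theorem 1 and both bounds of Theorem 5 hold for $\lambda$ itself.

Next, $\beta=\prod_y(1-\lambda(x,y))^{1-\lambda(x,y)}$ does not depend on $x$. Taking $p_y=\lambda(x,y)$ shows that the value of $\phi$ on the scaled row $x$ is at least $\beta\,r_x\prod_yc_y^{\lambda(x,y)}$. Theorem 7 and $\phi\le1$ now give $h(S,T)\le\kappa(S,T)\beta^{-k}$. Taking geometric means over $\Gamma$ gives $h(S,T)\le\beta^{-k}$.

Finally let $\epsilon\to0$. Then $h(S,T)\to d^k|\mathcal N(S,T)|/|\mathcal P|$ and $\beta\to(1-1/d)^{d-1}$. $\square$

## 7 Discussion

One row of ideal weights controls all hole patterns, with optimal constants. Three questions remain open.

First, can the factor $e$ in Theorem 5 be removed? It is not needed for $k=1$ or $k=n$.

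Second, a balanced matrix has permanent at least $n!/n^n$. Is its permanent always at most $2^{1-n}$? If so, $n$ ideal weights would determine the permanent within a factor $(e/2)^n$ by an explicit formula.

Third, does Lemma 3 hold for mixed volumes of convex bodies in every dimension? Our proof does not apply there, because volume polynomials need not be hyperbolic.
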